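# The Optimal LICQ Radius of Approximate Reformulations in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a constraint system can be moved from failure of the Linear Independence Constraint Qualification (LICQ) if a constraint violation of $\varepsilon$ is tolerated. Fix a bounded convex domain in $\mathbb R^n$ and a Banach space that embeds continuously in $C^2$ and contains the quadratic polynomials. We prove that every system of constraints of norm at most one has an $\varepsilon$-accurate reformulation by quadratic inequalities of norm at most one whose global LICQ radius is at least $c\,\varepsilon/\log(1/\varepsilon)$. For a given nonzero linear objective, strict complementarity and second-order nondegeneracy can be achieved at all KKT points with the same margin. For $n\ge3$ this order is optimal in the worst case, including the logarithm.

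Perturbing the given constraints is not enough. For $n\ge6$ there are linear systems for which every $\varepsilon$-perturbation has radius $O(\varepsilon^{6/5})$, and the exponent can be taken arbitrarily close to $2$ in high dimension. The constants depend on the dimension, the domain and the function space, but not on the number of constraints.

## 1 Introduction

Much of the local theory of nonlinear programming assumes that the active constraint gradients are linearly independent. Models often violate this assumption, for example when they contain complementarity conditions, discretized conic constraints or overlapping requirements. LICQ can be restored by an arbitrarily small change of the data. That is of little use if a far smaller change destroys it again.

Hatano [13] measures such robustness by the *LICQ radius*, the distance from a formulation to those with the same numbers of equalities and inequalities that fail LICQ at a given point. He computes this radius for a given formulation and studies the addition of one constraint. Since the radius depends on the formulation, one can also try to choose the formulation well. This paper studies that design problem over the whole feasible set:

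> If the constraints may be violated by $\varepsilon$, how large a distance to LICQ failure can a reformulation guarantee?

Two examples show the difficulty. First, repeat the inequality $x\le0$ on the line $q$ times. Independent uniform shifts in $[0,\varepsilon]$ restore LICQ, but the expected gap between the two tightest copies is only $\varepsilon/(q+1)$. Shifting all copies but one by $\varepsilon$ gives the gap $\varepsilon$. This suggests that a radius of order $\varepsilon$ might always be attainable.

Second, consider the pyramid
$$
x_1\cos(2\pi j/q)+x_2\sin(2\pi j/q)\le x_3,\qquad j=1,\dots,q .
$$
All its constraints are active at the apex, and many of them are needed for an accurate description. A reformulation must separate them at each of about $\log(1/\varepsilon)$ length scales. We show that, for a suitably truncated pyramid, this costs a logarithmic factor. We also show that no normalized $C^2$ system costs more.

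### Contributions

We work on a bounded convex domain in $\mathbb R^n$, with constraints in the unit ball of a Banach space $W\hookrightarrow C^2$ that contains the affine functions.

- If $W$ contains the quadratics, every system has an $\varepsilon$-accurate reformulation by quadratic inequalities with global LICQ radius at least $c\,\varepsilon/\log(1/\varepsilon)$. For a given nonzero linear objective, all KKT points remain nondegenerate under perturbations of this size. For convex systems, linear inequalities suffice for the LICQ statement (Theorem 5.3).

- For $n\ge3$, there are linear systems for which no normalized $\varepsilon$-accurate reformulation in $W$ has global radius above $C\varepsilon/\log(1/\varepsilon)$ (Theorem 6.2). This determines the optimal worst-case order when $W$ contains the quadratics or consists of the affine functions (Theorem 6.3).

- The radius $c\,\varepsilon/\log(1/\varepsilon)$ can be reached by appending redundant inequalities and then relaxing the original constraints by $\varepsilon$. For $n\ge6$ it cannot in general be reached by perturbation alone, which loses a power of $\varepsilon$ (Theorem 7.1).

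- Every convex body in the unit ball is within distance $\varepsilon$ of a simple polytope whose combinatorial type survives perturbations of size $c\,\varepsilon/\log(1/\varepsilon)$. For $n\ge3$ this order is optimal (Theorem 8.1).

These are existence results in fixed dimension, and we do not track how the constants depend on $n$. We do not decide whether the logarithm is needed for $n\le2$.

### Organization of the paper

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 smooths the constraint violation and builds a net adapted to it. Sections 5 and 6 prove the main results, namely the construction and its optimality. Section 7 compares augmentation with perturbation, and Section 8 treats polytopes.

## 2 Related Works

### 2.1 Generic regularity and distances to ill-posedness

Spingarn and Rockafellar [17] proved that LICQ and strong optimality conditions hold for almost all perturbations of a sufficiently smooth program. Jongen, Jonker and Twilt [14] develop the corresponding theory of nondegenerate critical points. For semialgebraic data, Bolte, Hochart and Pauwels [7] show that all but finitely many positive diagonal relaxations satisfy the Mangasarian–Fromovitz condition. These results do not give a distance from degeneracy. Hatano's formula [13] evaluates such a distance at one point of one formulation, for Hilbert spaces $W$. To our knowledge, the best distance attainable by reformulation has not been determined before.

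Volumes of tubes around discriminants are a standard tool for bounding condition numbers of randomly perturbed problems [9, 19]. We use them only for subsystems of bounded size. Obtaining uniform transversality from many localized perturbations is an idea familiar from Donaldson's work [11].

### 2.2 Stable triangulations and convex approximation

Boissonnat, Dyer and Ghosh [5] perturb a Euclidean net so that its Delaunay triangulation is quantitatively stable, and in [6] they use the Lovász local lemma for a related purpose. Our perturbation step follows this pattern. An arbitrary constraint system has no bounded local structure, however, so such a structure must first be created.

The closest geometric precedent is due to Arya, da Fonseca and Mount [3]. They approximate a convex body by placing points in $O(\log(1/\varepsilon))$ layers, so that the relevant caps contain boundedly many points. For the purpose of counting faces, the logarithmic loss was removed in [4]. Theorem 8.1 shows that a logarithm is unavoidable for stability. Abdelkader and Mount [1] use nets of Macbeath ellipsoids with intersection graphs of bounded degree, which are analogous to our nets. Our counting arguments are those of Dudley [12] and Bronshteyn and Ivanov [10].

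Smoothing by self-concordant barriers is a known technique; see, for example, [18]. We use the logarithmic Laplace transform, whose self-concordance was proved by Bubeck and Eldan [8].

## 3 Mathematical preliminaries and constraint formulations

### 3.1 Basic notation and definitions

- $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix.
- $\mathcal P_k$ is the space of polynomials of degree at most $k$ on $\mathbb R^n$. Lengths and volumes in $\mathcal P_k$ refer to coefficient vectors.
- $c,C>0$ are constants that depend only on $n$, $\Omega$ and $W$ below and may change from line to line. "Small $\varepsilon$" means that $\varepsilon>0$ is below such a constant.

**Assumption 3.1.** Throughout, $\Omega\subset\mathbb R^n$ is bounded, open and convex, and $0\in\Omega$. The Banach space $W$ contains $\mathcal P_1$ and embeds continuously in $C^2(\overline\Omega)$. We fix $L\ge1$ such that
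$$
|f(x)|,\ |\nabla f(x)|,\ |\nabla^2f(x)|\le L\|f\|_W\qquad(f\in W,\ x\in\overline\Omega).
$$

Examples are $C^2(\overline\Omega)$, the Sobolev spaces $W^{s,p}(\Omega)$ with $s>2+n/p$, and $\mathcal P_k$ for $k\ge1$ with any norm.

### 3.2 Formulations and reformulations

As in [13], a formulation $P\in\mathcal C_{p,q}$ consists of unordered lists of $p$ equalities $h_\alpha=0$ and $q$ inequalities $g_j\le0$, with all functions in $W$. The distance $d_{p,q}(P,Q)$ is the minimum, over type-preserving matchings of the constraints, of the $\ell^2$-norm of the $W$-distances between matched functions.

Let $F_P$ be the list of all $g_j$ and all $\pm h_\alpha$. We assume it is nonempty and put
$$
\|P\|=\max_{f\in F_P}\|f\|_W,\qquad \varphi_P=\max_{f\in F_P}f,\qquad K_\varepsilon(P)=\{x\in\Omega\mid\varphi_P(x)\le\varepsilon\}.
$$
The feasible set is $K(P)=K_0(P)$.

**Definition 3.2.** A formulation $Q$, with any numbers of equalities and inequalities, is an *$\varepsilon$-reformulation* of $P$ if
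$$
K(P)\subset K(Q)\subset K_\varepsilon(P).
$$

### 3.3 The global LICQ radius and degenerate points

LICQ holds at a feasible point if the gradients of the equalities and the active inequalities are linearly independent there.

**Definition 3.3.** The *global LICQ radius* of $Q\in\mathcal C_{p,q}$ is
$$
r(Q)=\inf\{d_{p,q}(Q,Q')\mid Q'\text{ fails LICQ at some }x\in K(Q')\}.
$$
The *optimal worst-case radius* is
$$
R(\varepsilon)=\inf_{\|P\|\le1}\ \sup\{r(Q)\mid \|Q\|\le1,\ Q\text{ is an }\varepsilon\text{-reformulation of }P\}.
$$

The point of failure is not prescribed and need not be feasible for $Q$ itself. In particular, $r(Q)$ is a lower bound for the pointwise radius of [13] at every feasible point. The normalization $\|Q\|\le1$ is needed because $r$ is positively homogeneous.

Fix a unit vector $v$, and regard $v\cdot x$ as the objective. A nonlinear objective takes this form after an epigraph variable is introduced.

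**Definition 3.4.** Let $x$ be feasible for a system of inequalities $g_j\le0$, with active set $I$.

1. The point $x$ is *1-degenerate* if LICQ fails at $x$.
2. It is *2-degenerate* if it is 1-degenerate, or if LICQ holds, $v+\sum_{j\in I}\lambda_j\nabla g_j(x)=0$ for some real $\lambda_j$, and one of the following occurs:
   - $\lambda_j=0$ for some $j\in I$;
   - the form $\sum_{j\in I}\lambda_j\nabla^2g_j(x)$ is singular on $\bigcap_{j\in I}\nabla g_j(x)^\perp$.

A system without 2-degenerate points satisfies LICQ at all feasible points. At every KKT point it also satisfies strict complementarity and has a nonsingular reduced Hessian.

The following test will give upper bounds on $r$.

**Lemma 3.5.** *Let $Q$ consist of inequalities $g_1,\dots,g_q\le0$. Let $j$ be an index, let $I$ be a set of other indices, and put*
$$
Z=\{x\in\Omega\mid g_i(x)=0\ (i\in I),\ \ g_l(x)\le0\ (l\ne j)\}.
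$$
*If $x^*$ minimizes $g_j$ on $Z$, then $r(Q)\le\|1\|_W\,|g_j(x^*)|$.*

*Proof.* Replace $g_j$ by $g_j-g_j(x^*)$. Then $x^*$ is feasible and $j$ is active. If LICQ held at $x^*$, the active constraints would form a submersion there. We could then decrease $g_j$ while keeping the other active constraints zero and the inactive ones negative. This contradicts minimality. ∎

## 4 Self-concordant smoothing and nets

In this section and the next, we fix $P$ with $\|P\|\le1$ and a number $0<\delta\le1/2$. We treat two cases together:

- the *general case*, with $k=2$, $\sigma=\sqrt\delta$ and $\Lambda=L$;
- the *convex case*, in which every $f\in F_P$ is convex, with $k=1$, $\sigma=1$ and $\Lambda=0$.

### 4.1 Smoothing the constraint violation

A smooth convex function $\Phi$ on $\mathbb R^n$ is *self-concordant* if
$$
|\nabla^3\Phi(x)[h,h,h]|\le2\,(\nabla^2\Phi(x)[h,h])^{3/2}\qquad\text{for all }x,h .
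$$

**Lemma 4.1.** *There are a self-concordant function $\Phi$ on $\mathbb R^n$ and a polynomial $b\in\mathcal P_k$ with coefficients bounded by $C$ such that $\Phi-|x|^2/\sigma^2$ is convex and, on $\overline\Omega$,*
$$
|\delta\nabla\Phi|\le C,\qquad \varphi_P-C\delta\log(1/\delta)\le\delta\Phi-b\le\varphi_P-\delta. \tag{4.1}
$$

*Proof.* Each function $f+\Lambda|x|^2$ with $f\in F_P$ is convex on $\overline\Omega$. Let $A\subset\mathcal P_1$ be the closed convex hull of all their tangent affine functions at points of $\overline\Omega$. Then $A$ lies in a ball of radius $C$ about $0$, and
$$
\max_{a\in A}a(x)=\varphi_P(x)+\Lambda|x|^2\qquad(x\in\overline\Omega).
$$
Let $\mu$ be the uniform probability measure on $A$ within its affine hull. Define
$$
\Psi(x)=\log\int_Ae^{a(x)/\delta}\,d\mu(a),\qquad \Phi(x)=\Psi(x)+|x|^2/\sigma^2 .
$$

The first three derivatives of $\Psi$ at $x$ in direction $h$ are the mean, the variance and the third central moment of $\nabla a\cdot h/\delta$ under the probability measure proportional to $e^{a(x)/\delta}\mu$. This measure is log-concave, and so are its linear images. By [8, Lemma 2], every centered real log-concave random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$. Hence $\Psi$ is self-concordant, and so is $\Phi$. Moreover $|\delta\nabla\Psi|\le C$ and $\delta\le\sigma^2$, which gives the gradient bound.

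Let $x\in\overline\Omega$, and let $a^*\in A$ maximize $a(x)$. The set $(1-\delta)a^*+\delta A\subset A$ has measure at least $\delta^{n+1}$, and $a(x)\ge a^*(x)-C\delta$ on it. Therefore
$$
a^*(x)-C\delta-(n+1)\delta\log(1/\delta)\le\delta\Psi(x)\le a^*(x).
$$
Take $b=(L+1)|x|^2+\delta$ in the general case, and $b=\delta(1+\sup_\Omega|x|^2)$ in the convex case. ∎

### 4.2 Nets of Dikin ellipsoids

Write
$$
\|h\|_y^2=\nabla^2\Phi(y)[h,h],\qquad D(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)\cdot(x-y).
$$
Since $\Phi-|x|^2/\sigma^2$ is convex,
$$
\|h\|_y\ge|h|/\sigma,\qquad D(x,y)\ge|x-y|^2/\sigma^2. \tag{4.2}
$$
We use the standard estimates for self-concordant functions [15; 16, Theorems 4.1.6–4.1.8]. With $t=\|x-y\|_y$, they state that
$$
D(x,y)\ge t-\log(1+t), \tag{4.3}
$$
and, if $t<1$, that
$$
D(x,y)\le-t-\log(1-t),\qquad(1-t)\|h\|_y\le\|h\|_x\le(1-t)^{-1}\|h\|_y. \tag{4.4}
$$

**Lemma 4.2.** *There are points $x_1,\dots,x_q\in\overline\Omega$, with $q\le C\delta^{-n/2}$, such that the following hold for the ellipsoids $E_j=\{x\mid\|x-x_j\|_{x_j}\le1/4\}$.*

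1. *Every $x\in\overline\Omega$ satisfies $\|x-x_j\|_{x_j}\le1/20$ for some $j$.*
2. *If $E_i\cap E_j\ne\emptyset$, then $|x_i-x_j|\le\sigma$.*
3. *Each $E_i$ meets at most $81^n$ of the $E_j$.*

*Proof.* Choose points of $\overline\Omega$ successively, for as long as possible, so that $\|x_j-x_i\|_{x_i}>1/20$ whenever $i<j$. By (4.3), for $i\ne j$,
$$
(x_j-x_i)\cdot(\nabla\Phi(x_j)-\nabla\Phi(x_i))=D(x_j,x_i)+D(x_i,x_j)\ge c .
$$
The points $x_j+\delta\nabla\Phi(x_j)$ are therefore $c\sqrt\delta$-separated. By (4.1) they lie in a ball of radius $C$. So the process stops after at most $C\delta^{-n/2}$ steps, and then (1) holds.

Suppose $E_i$ meets $E_j$. Applying (4.4) at a common point shows that $\|\cdot\|_{x_i}$ and $\|\cdot\|_{x_j}$ agree within the factor $16/9<2$. Thus $\|x_j-x_i\|_{x_i}\le1$, and (4.2) gives (2).

If $j<l$ and both $E_j$ and $E_l$ meet $E_i$, then
$$
\|x_l-x_j\|_{x_i}\ge\tfrac12\|x_l-x_j\|_{x_j}>1/40 .
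$$
By comparing volumes, a unit ball contains at most $81^n$ points with this separation. This proves (3). ∎

## 5 Reformulations with a large radius

The new constraints will be perturbed tangent planes of $\delta\Phi$ at the net points, minus $b$. Each of them can be nearly maximal only on its own ellipsoid. Degeneracy can therefore be removed locally.

### 5.1 Degenerate tuples of polynomials

For $1\le m\le n+1$, let $\Delta_m\subset\mathcal P_k^m$ be the set of tuples $(f_1,\dots,f_m)$ having a common zero in $\mathbb R^n$ that is $k$-degenerate for the system $f_1,\dots,f_m\le0$.

**Lemma 5.1.** *Let $0<\eta\le1$. In any ball of radius $M$ in $\mathcal P_k^m$, the points within distance $\eta$ of $\Delta_m$ have volume at most $C(n,M)\,\eta$.*

*Proof.* Let $\Delta_m^0$ be the semialgebraic set of tuples for which the origin is a $k$-degenerate common zero. We claim that it has codimension at least $n+1$. The values, the gradients and, for $k=2$, the Hessians at the origin are independent coordinates on $\mathcal P_k^m$.

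The vanishing of the values imposes $m$ conditions, which suffices if $m=n+1$. For $m\le n$, each kind of degeneracy imposes $n-m+1$ further conditions.

- Linear dependence of $m$ vectors in $\mathbb R^n$ has codimension $n-m+1$.
- Among $l$-tuples of independent vectors, those whose span contains $v$ have codimension $n-l$, since their projections to $v^\perp$ must be dependent. A vanishing multiplier puts $v$ in the span of $m-1$ gradients. This has codimension $n-m+1$, and is impossible for $m=1$.
- The existence of multipliers has codimension $n-m$. They are not all zero, because $v\neq0$. For fixed gradients and $m<n$, the determinant of the reduced Hessian is therefore a nonzero polynomial in the Hessians, and its vanishing is one more condition. For $m=n$ this kind of degeneracy does not occur.

This proves the claim. The set $\Delta_m$ is the image of $\mathbb R^n\times\Delta_m^0$ under the polynomial map $(w,f)\mapsto f(\cdot-w)$. It is thus semialgebraic of positive codimension, so it lies in the zero set of a nonzero polynomial. By rotating $v$, we may take the degree of this polynomial to depend only on $n$.

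Wongkew's theorem [19] bounds the volume of the $\eta$-neighborhood of such a zero set, within any ball of radius $M$, by $\eta$ times a constant depending only on the dimension, the degree and $M$. ∎

### 5.2 The construction

**Proposition 5.2.** *There are a constant $0<\gamma\le1/100$ depending only on $n$, and polynomials $g_1,\dots,g_q\in\mathcal P_k$ with $q\le C\delta^{-n/2}$ and coefficients bounded by $C$, such that the following hold.*

1. *On $\Omega$,*
$$
\varphi_P-C\delta\log(1/\delta)\le\max_jg_j\le\varphi_P-\delta/2 .
$$
2. *Let $x\in\Omega$, and let $e_1,\dots,e_q$ be $C^2$ functions with $\sigma^l|\nabla^le_j(x)|\le\gamma\delta$ for $0\le l\le k$. Then $x$ is not a $k$-degenerate point of the system $g_j+e_j\le0$.*

*Proof.* **Step 1: localization.** Put $\beta=10^{-3}$. Choose a ball $\mathcal B\subset\mathcal P_k$ about $0$, with radius depending only on $n$, such that $|p(w)|\le\beta(1+|w|^2)$ for all $p\in\mathcal B$ and $w\in\mathbb R^n$. For $p_1,\dots,p_q\in\mathcal B$, define
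$$
u_j(x)=\Phi(x_j)+\nabla\Phi(x_j)\cdot(x-x_j)+p_j\Big(\frac{x-x_j}{\sigma}\Big),\qquad g_j=\delta u_j-b .
$$
The coefficients of $g_j$ are bounded by $C$, by (4.1) and $\delta\le\sigma^2\le1$. By (4.2),
$$
(1-\beta)D(x,x_j)-\beta\le\Phi(x)-u_j(x)\le(1+\beta)D(x,x_j)+\beta .
$$

If $\|x-x_j\|_{x_j}\le1/20$, then $D(x,x_j)\le0.0013$ by (4.4). Lemma 4.2(1) therefore gives
$$
\Phi-0.003\le\max_ju_j\le\Phi+0.001\quad\text{on }\overline\Omega .
$$
Together with (4.1), this proves (1) for every choice of the $p_j$.

If $x\notin E_j$, then $D(x,x_j)\ge0.0268$ by (4.3), so $u_j(x)\le\Phi(x)-0.025$. Hence, for $x\in\Omega$,
$$
g_j(x)\ge\max_lg_l(x)-\delta/50\quad\Longrightarrow\quad x\in E_j. \tag{5.1}
$$

**Step 2: choice of the perturbations.** Take the $p_j$ independent and uniform in $\mathcal B$. Call an index set $I$ *local* if $1\le|I|\le n+1$ and $\bigcap_{j\in I}E_j\ne\emptyset$. For a local set $I$, put $i=\min I$ and
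$$
\widehat g_I(w)=\big(\delta^{-1}g_j(x_i+\sigma w)\big)_{j\in I}\in\mathcal P_k^{|I|}.
$$
The $j$th component is a deterministic polynomial plus $p_j\big(w+(x_i-x_j)/\sigma\big)$.

By Lemma 4.2(2), this translation has length at most one. It acts on $\mathcal P_k$ as a linear map of determinant one whose norm is bounded in terms of $n$. Thus $\widehat g_I$ has bounded density and lies in a ball of bounded radius. By Lemma 5.1, the event
$$
\mathcal E_I=\{\operatorname{dist}(\widehat g_I,\Delta_{|I|})\le\eta\}
$$
has probability at most $C(n)\eta$.

The event $\mathcal E_I$ depends only on $(p_j)_{j\in I}$. By Lemma 4.2(3), it shares variables with at most $N=(n+1)2^{81^n}$ other such events. The Lovász local lemma [2, Chapter 5] says that all these events can be avoided if each has probability at most $1/(e(N+1))$. For a suitable $\eta=\eta(n)>0$, we can therefore fix the $p_j$ so that
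$$
\operatorname{dist}(\widehat g_I,\Delta_{|I|})>\eta\quad\text{for every local }I. \tag{5.2}
$$

**Step 3: robustness.** Suppose that $x$ and the $e_j$ are as in (2), but that $x$ is $k$-degenerate. Its active set $I_0$ is nonempty, since $v\ne0$. Feasibility gives $\max_lg_l(x)\le\gamma\delta$, and $g_j(x)\ge-\gamma\delta$ for $j\in I_0$. By (5.1), $x\in E_j$ for all $j\in I_0$.

Let $I=I_0$ if $|I_0|\le n$, and otherwise let $I$ consist of any $n+1$ elements of $I_0$. Then $I$ is local, and $x$ is a $k$-degenerate common zero of $(g_j+e_j)_{j\in I}$.

Put $i=\min I$ and $w_0=(x-x_i)/\sigma$. By (4.2), $|w_0|\le1$. Let $t_j$ be the Taylor polynomial of degree $k$ of $\delta^{-1}e_j(x_i+\sigma w)$ at $w_0$. Its coefficients are at most $C(n)\gamma$.

Being $k$-degenerate depends only on derivatives up to order $k$. It is also unaffected by the translation and the positive rescalings used here. Hence $\widehat g_I+(t_j)_{j\in I}\in\Delta_{|I|}$. For small $\gamma=\gamma(n)$, this contradicts (5.2). ∎

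**Theorem 5.3 (Robust reformulation).** *Let $\|P\|\le1$ and let $\varepsilon$ be small. Suppose either that $k=2$ and $\mathcal P_2\subset W$, or that $k=1$ and every $f\in F_P$ is convex. Then there is a system $Q$ of at most $C(\varepsilon^{-1}\log(1/\varepsilon))^{n/2}$ polynomial inequalities of degree at most $k$, with $\|Q\|\le C$, that has the following property.*

*Every system obtained by changing each constraint of $Q$ by at most $c\,\varepsilon/\log(1/\varepsilon)$ in $W$ is an $\varepsilon$-reformulation of $P$ and has no $k$-degenerate point in $\Omega$.*

*The same property holds for the system $Q^+$ consisting of $Q$ and the inequalities $f-\varepsilon\le0$, $f\in F_P$. In particular,*
$$
r(Q),\ r(Q^+)\ \ge\ \frac{c\,\varepsilon}{\log(1/\varepsilon)} .
$$

*Proof.* Apply Proposition 5.2 with $\delta=c_1\varepsilon/\log(1/\varepsilon)$. For a small constant $c_1$ we have $\delta\le\varepsilon$, and the error $C\delta\log(1/\delta)$ in part (1) is at most $\varepsilon/2$.

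Change each constraint by at most $\gamma\delta/L$ in $W$. Since $\sigma\le1$, part (2) applies at every point of $\Omega$. By part (1), the maximum of the perturbed $g_j$ lies between $\varphi_P-\varepsilon$ and $\varphi_P$. This proves the property for $Q$.

At any point satisfying the perturbed constraints of $Q$, we have $\varphi_P\le\varepsilon/2+\gamma\delta$. The perturbed functions $f-\varepsilon$ are at most $2\gamma\delta-\varepsilon/2<0$ there. So the additional constraints of $Q^+$ change neither the feasible set nor the active sets.

Finally, $d_{0,q}$ dominates the change in each constraint under an optimal matching. This gives the bounds on the radii. ∎

**Remark 5.4.** For $k=2$ the margin in the gradients is larger. At every feasible point of $Q$ with an active constraint, the smallest singular value of the active Jacobian exceeds $\gamma\sqrt\delta\ge c\sqrt{\varepsilon/\log(1/\varepsilon)}$. Otherwise a matrix of norm at most $\gamma\sqrt\delta$ would make that Jacobian rank deficient. Affine functions $e_j$ vanishing at the point would then contradict Proposition 5.2(2).

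**Remark 5.5.** The construction of $Q$ uses only the bound on the norms in $F_P$. It applies without change to infinitely many constraints, with $\varphi_P$ defined as a supremum.

## 6 Optimality of the logarithmic factor

In this section $n\ge3$, and we write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$.

### 6.1 Polyhedra near a circular cone

**Proposition 6.1.** *Let $0<\varepsilon,\delta\le\rho/4$. Let $\Pi=\{x\mid\ell_j(x)\le0\text{ for all }j\}$, where the $\ell_j$ are finitely many affine functions with $|\nabla\ell_j|\le1$. Suppose that*
$$
\{|y|+\varepsilon\le z\le\rho-\varepsilon\}\subset\Pi\subset\{z\ge|y|-\varepsilon\},
$$
*and that at each $x\in\Pi$ at most $n$ indices satisfy $\ell_j(x)\ge-\delta$. Then*
$$
\delta\log\frac{\rho}{4\delta}\le C(n)\,\varepsilon .
$$

*Proof.* Put $T=\rho/4$, and restrict $y$ to a two-dimensional subspace, identified with $\mathbb R^2$. For the indices with $\partial_z\ell_j<0$, write $\ell_j=\beta_j(\psi_j(y)-z)$, where $0<\beta_j\le1$. Put $\psi=\max_j\psi_j$.

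For $|y|\le2T$, the lowest point of $\Pi$ over $y$ is $(y,\psi(y))$. Hence
$$
\big|\psi(y)-|y|\big|\le\varepsilon,\qquad\#\{j\mid\psi_j(y)\ge\psi(y)-\delta\}\le n. \tag{6.1}
$$
Let $i(y)$ be the smallest index attaining the maximum, and put $\xi(y)=\nabla\psi_{i(y)}$. We estimate the difference between $\xi(y)$ and $y/|y|$ in two ways.

**Upper estimate.** Let $|y|\le T$. Moving a distance $T$ from $y$ in the direction of $\xi(y)$ gives $\psi(y)+T|\xi(y)|\le|y|+T+\varepsilon$. Thus $|\xi(y)|\le1+2\varepsilon/T$, and so $|\xi(y)|^2-1\le8\varepsilon/T$.

For a unit vector $\theta$, we have $\xi(t\theta)\cdot\theta=\frac{d}{dt}\psi(t\theta)$ for all but finitely many $t$. Since $|\xi-\theta|^2=|\xi|^2-1+2(1-\xi\cdot\theta)$, we obtain
$$
\int_0^T|\xi(t\theta)-\theta|^2\,dt\le8\varepsilon+2\big(T-\psi(T\theta)+\psi(0)\big)\le12\varepsilon. \tag{6.2}
$$

**Lower estimate.** Fix $t\in[\delta,T]$, and put $h=\sqrt{\delta/t}\le1$ and $a=1/(8\pi n)$. Divide the unit circle into arcs of length between $h/4$ and $h/2$. Call $\theta$ *good* if $|\xi(t\theta)-\theta|\le ah$.

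Let $\theta,\theta'$ be good points of the same arc, and put $i=i(t\theta)$ and $i'=i(t\theta')$. Since $\psi_i\le\psi_{i'}$ at $t\theta'$,
$$
\psi(t\theta)-\psi_{i'}(t\theta)\le t\,(\nabla\psi_i-\nabla\psi_{i'})\cdot(\theta-\theta')\le t\Big(\frac h2+2ah\Big)\frac h2\le\delta .
$$
By (6.1), at most $n$ indices occur among the good points of one arc.

The good points of an arc that share an index are within distance $2ah$ of each other, so they have measure at most $\pi ah$. Each arc therefore contains good points of total measure at most $n\pi ah=h/8$. At least half of the circle is not good, and hence
$$
\frac1{2\pi}\int_{S^1}|\xi(t\theta)-\theta|^2\,d\theta\ge\frac{a^2\delta}{2t}.
$$
Integrating over $t\in[\delta,T]$ and comparing with (6.2) gives $\frac12a^2\delta\log(T/\delta)\le12\varepsilon$. ∎

### 6.2 Arbitrary smooth reformulations

A nonlinear reformulation might round off the apex of the cone. We prevent this by making the cone so small that every normalized constraint is almost affine on it.

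**Theorem 6.2 (Logarithmic obstruction).** *Let $n\ge3$. For every small $\varepsilon$ there is a system $P$ of affine inequalities, with $\|P\|\le1$, such that every $\varepsilon$-reformulation $Q$ of $P$ with $\|Q\|\le1$ satisfies*
$$
r(Q)\le\frac{C\varepsilon}{\log(1/\varepsilon)} .
$$

*Proof.* Put $\rho=\varepsilon^{3/4}$ and $\Gamma=\{|y|\le z\le\rho\}$. Let $B_s$ be the closed ball of radius $s$ about $0$. Choose a finite set $U$ of unit vectors such that $\max_{u\in U}u\cdot y\ge(1-\varepsilon)|y|$ for all $y$. Let $P$ consist of
$$
u\cdot y-z\le0\quad(u\in U),\qquad z-\rho\le0,
$$
multiplied by a fixed positive constant so that $\|P\|\le1$. For small $\varepsilon$ we have $B_{3\rho}\subset\Omega$, and every $\varepsilon$-reformulation $Q$ satisfies
$$
\Gamma\subset K(Q)\subset B_{2\rho}\cap\{z\ge|y|-C\varepsilon\}. \tag{6.3}
$$

Suppose that $\|Q\|\le1$ and $r(Q)>(n+1)\|1\|_W\,\delta$ for some $\delta\in[\varepsilon^{9/8},\varepsilon]$. We show that $\delta\le C_1\varepsilon/\log(1/\varepsilon)$ for a constant $C_1$. This rules out $\delta=2C_1\varepsilon/\log(1/\varepsilon)$ and so proves the theorem.

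An equality constraint of $Q$ would vanish together with its gradient on the interior of $\Gamma$, which would give $r(Q)=0$. Hence $Q$ consists of inequalities $g_j\le0$. They have two further properties.

(a) *At each $x\in K(Q)$, at most $n$ indices satisfy $g_j(x)\ge-\delta$.* Otherwise we could make $n+1$ constraints active at $x$ by adding constants of size at most $\delta$.

(b) *For each $j$ there is $x^j\in K(Q)$ with $g_j(x^j)\le-\delta$.* Indeed, let $x^j$ minimize $g_j$ on the compact set $K(Q)$. It also minimizes $g_j$ on the set $Z$ of Lemma 3.5 with $I=\emptyset$. That lemma gives $|g_j(x^j)|\ge\delta$.

Put $\kappa=9L\rho^2$, so that $\kappa/\delta\le C\varepsilon^{3/8}$. Define
$$
\ell_j(x)=g_j(0)+\nabla g_j(0)\cdot x+\kappa,\qquad\Pi=\{x\in\mathbb R^n\mid\ell_j(x)\le0\text{ for all }j\}.
$$
By Taylor's theorem, $g_j\le\ell_j\le g_j+2\kappa$ on $B_{3\rho}$.

The cone $\Gamma$ contains the ball of radius $\rho/4$ about $\bar x=(0,\rho/2)$. In particular it contains $x'=\bar x-(x^j-\bar x)/10$. Since $\bar x=(x^j+10x')/11$, property (b) gives
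$$
\ell_j(\bar x)\le-\delta/11+2\kappa\le-\delta/12 .
$$

Put $\tau=24\kappa/\delta$. For small $\varepsilon$ we have $\tau<1$ and $\tau\rho\le\varepsilon$. For $x\in\Gamma$,
$$
\ell_j\big((1-\tau)x+\tau\bar x\big)\le2\kappa-\tau\delta/12=0 .
$$
Therefore
$$
\Pi\supset(1-\tau)\Gamma+\tau\bar x\supset\{|y|+\varepsilon\le z\le\rho-\varepsilon\}.
$$

On the other hand, $\Pi\cap B_{3\rho}\subset K(Q)\subset B_{2\rho}$. Since $\Pi$ is convex and contains $\bar x$, it follows that $\Pi\subset K(Q)$. If $x\in\Pi$ and $\ell_j(x)\ge-\delta/2$, then $g_j(x)\ge-\delta$. By (a), this holds for at most $n$ indices.

By (6.3), Proposition 6.1 now applies to the functions $\ell_j/L$, with $C\varepsilon$ in place of $\varepsilon$ and $\delta/(2L)$ in place of $\delta$. Since $\rho/\delta\ge\varepsilon^{-1/4}$, it yields $\delta\log(1/\varepsilon)\le C_1\varepsilon$. ∎

**Theorem 6.3 (Optimal LICQ radius).** *Let $n\ge3$, and suppose that $\mathcal P_2\subset W$ or $W=\mathcal P_1$. Then, for all small $\varepsilon$,*
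$$
\frac{c\,\varepsilon}{\log(1/\varepsilon)}\le R(\varepsilon)\le\frac{C\varepsilon}{\log(1/\varepsilon)} .
$$
*The lower bound also holds for $n=1,2$.*

*Proof.* Apply Theorem 5.3, with $k=2$ in the first case and $k=1$ in the second. Dividing $Q$ by a constant gives $\|Q\|\le1$ and proves the lower bound. The upper bound is Theorem 6.2. ∎

## 7 Augmentation versus perturbation

Let $P$ be a system of inequalities. The constraints of $Q$ in Theorem 5.3 hold on $K(P)$, so appending them to $P$ leaves the feasible set unchanged. Relaxing the original right-hand sides by $\varepsilon$ then produces $Q^+$.

Hatano's augmentation formula [13] shows that appending an inequality cannot increase the pointwise radius at a point that remains feasible. It can nevertheless greatly increase the radius that a subsequent perturbation attains.

**Theorem 7.1 (Perturbation alone).** *Let $d\ge1$ and $n\ge1+\binom{d+4}{4}$. For every small $\varepsilon$ there is a feasible system $P$ of affine inequalities, with $\|P\|\le1$, such that every $Q$ obtained by changing each constraint of $P$ by at most $\varepsilon$ in $W$ satisfies*
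$$
r(Q)\le C\varepsilon^{\,2-4/(d+4)} .
$$
*In particular, the bound $C\varepsilon^{6/5}$ holds for suitable systems in every dimension $n\ge6$.*

*Proof.* It suffices to construct $P$ with $\|P\|\le C$, since rescaling changes only the constants. Put
$$
m=\lfloor\varepsilon^{-1/(d+4)}\rfloor,\qquad M=L\varepsilon,\qquad\rho=C_2Mm^4,\qquad S=\{0,1/m,\dots,1\}^d,
$$
where $C_2\ge2$ is a large constant. Note that $\rho\to0$ as $\varepsilon\to0$.

Write $x=(\pi,s,x')$. Here $\pi$ is the coefficient vector of a polynomial of degree at most four on $\mathbb R^d$, $s$ is a real number, and $x'$ collects any remaining variables. Let $P$ consist of
$$
\pm s-\pi(t)\le0\quad(t\in S),\qquad\pm x_l-\rho\le0\quad(1\le l\le n).
$$
These inequalities are affine in $x$, and $x=0$ is feasible.

Denote the perturbed constraints of the first group by
$$
g_t^\pm(x)=\pm s-\pi(t)+e_t^\pm(x),\qquad|e_t^\pm|,\ |\nabla e_t^\pm|\le M .
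$$
The perturbed box constraints hold if $\|x\|_\infty\le\rho/2$, and they imply $\|x\|_\infty\le2\rho$.

Put $\chi_t=e_t^+-e_t^-$. There are more than $m^k$ numbers $\chi_t(0)$ for $k=d$, and all lie in $[-2M,2M]$. Hence there are distinct $a,b\in S$ with
$$
|\chi_a(0)-\chi_b(0)|\le4Mm^{-d}.
$$
Let $Z$ be the set of Lemma 3.5 in which $g_a^+=g_a^-=g_b^+=0$ is imposed and $g_b^-$ is omitted. It is compact for small $\varepsilon$. On $Z$,
$$
g_b^-=(g_a^+-g_a^-)-(g_b^+-g_b^-)=\chi_a-\chi_b,
$$
and therefore
$$
|g_b^-|\le4Mm^{-d}+CM\rho\le C\varepsilon^{\,2-4/(d+4)} .
$$
By Lemma 3.5, it remains only to show that $Z\ne\emptyset$.

Let $\lambda$ be an affine function on $\mathbb R^d$ with $\lambda(a)=1$, $\lambda(b)=0$ and $|\nabla\lambda|\le m$. For $|\alpha|,|s|\le M$ and $|\beta|\le2M$, consider the point $x=(\pi,s,0)$ with
$$
\pi(t)=5Mm^4|t-a|^2|t-b|^2+\alpha\lambda(t)+\beta(1-\lambda(t)).
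$$
Then $\pi(a)=\alpha$ and $\pi(b)=\beta$. If $C_2$ is large, then $\|x\|_\infty\le\rho/2$.

For $t\in S\setminus\{a,b\}$, the number $X=m^2|t-a||t-b|$ is at least $\max\{1,|\lambda(t)|,|1-\lambda(t)|\}$. Thus $\pi(t)\ge5MX^2-3MX\ge2M$, and so $g_t^\pm(x)\le0$.

Finally, evaluate the errors at this point $x$ and consider the map
$$
(\alpha,\beta,s)\longmapsto\Big(\frac{e_a^++e_a^-}2,\ \ \frac{e_a^--e_a^+}2+e_b^+,\ \ \frac{e_a^--e_a^+}2\Big).
$$
It sends the box of parameters continuously into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $g_a^+=g_a^-=g_b^+=0$. The corresponding $x$ lies in $Z$. ∎

For the same systems $P$, Theorem 5.3 with $k=1$ gives the radius $c\,\varepsilon/\log(1/\varepsilon)$ once redundant linear inequalities may be appended before the perturbation.

## 8 Stable polytopal approximation

Let $\Pi=\{x\mid u_j\cdot x\le b_j\text{ for all }j\}$ be a simple polytope, described by its facet inequalities with $|u_j|=1$. Call $\Pi$ *$\delta$-stable* if changing each vector $(u_j,b_j)$ by at most $\delta$ always gives a polytope with the same family of active sets. Let $B$ be the closed unit ball. In this section the constants depend only on $n$.

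**Theorem 8.1.** *For every convex body $X\subset B$ and every small $\varepsilon$, there is a simple polytope $\Pi$ with $X\subset\Pi\subset X+\varepsilon B$ that is $c\,\varepsilon/\log(1/\varepsilon)$-stable and has at most $C(\varepsilon^{-1}\log(1/\varepsilon))^{(n-1)/2}$ facets.*

*If $n\ge3$ and $X=\{|y|\le z\le1/2\}$, then no simple polytope between $X$ and $X+\varepsilon B$ is $C\varepsilon/\log(1/\varepsilon)$-stable.*

*Proof.* Let $\Omega$ be the open ball of radius $3$, and let $W=\mathcal P_1$ with half the coefficient norm. Let $P$ consist of the supporting inequalities of $X$ whose unit normals lie in a finite $\varepsilon/16$-net of the sphere. Then $\|P\|\le1$ and $X\subset K(P)$. Moreover $\varphi_P\ge\operatorname{dist}(\cdot,X)-\varepsilon/4$ on $\Omega\setminus X$.

Apply Theorem 5.3 with $k=1$ and accuracy $\varepsilon/2$, and put $\Pi=K(Q)$. Every admissible perturbation of $Q$ defines a polyhedron whose intersection with $\Omega$ lies between $X$ and $X+\varepsilon B$. By convexity the whole polyhedron does, and LICQ holds at all of its points.

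Along a segment of such perturbations, the family of active sets is locally constant. Indeed, each active set persists by the implicit function theorem. Conversely, by compactness, an active set of a nearby system is contained in an active set of the given one, and by LICQ every subset of an active set is an active set.

The family is therefore constant, and the inequalities that are never active can be dropped. The remaining gradients have norm at most $C$, so normalizing them costs at most a constant factor. Thus $\Pi$ is $\delta$-stable with $\delta=c\,\varepsilon/\log(1/\varepsilon)$.

To count the facets, tighten all facet inequalities except the $j$th by $\delta$. Stability gives a point $w_j$ with $u_j\cdot w_j=b_j$ and $u_l\cdot w_j\le b_l-\delta$ for $l\ne j$. Hence $(w_j-w_l)\cdot(u_j-u_l)\ge2\delta$. The points $w_j+u_j$ are therefore $2\sqrt\delta$-separated. They lie on the boundary of the convex body $\Pi+B\subset3B$, so there are at most $C\delta^{-(n-1)/2}$ of them.

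For the last assertion, suppose that $\Pi$ is $\delta$-stable with $\delta\le\varepsilon$. No point of $\Pi$ can have $n+1$ slacks of size at most $\delta$, since tightening them would create an active set with more than $n$ elements. Proposition 6.1, with $\rho=1/2$ and $2\varepsilon$ in place of $\varepsilon$, gives $\delta\le C\varepsilon/\log(1/\varepsilon)$. Enlarging $C$ completes the proof. ∎
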